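# Exact formulations and the complexity of energy delivery in power-based unit commitment

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper describes the energy schedules that a system of ramp-limited units can deliver when demand, linear within each period, must be met at every instant. For linear costs, the power-based dispatch becomes an exact convex quadratic program once it is given enough movable time points and one linear equation per subperiod. The deliverable schedules also have an exact second-order cone description. Both formulations admit line limits and are exponentially large in general. On a single bus with integer data, the quadratic program has pseudo-polynomial size. Our main result is that computing the minimum dispatch cost and testing deliverability are #P-hard (for binary data, under Turing reductions). This holds with one bus, one period, constant demand and a fixed commitment. Unless the polynomial hierarchy collapses, no mixed-integer linear formulation describes the deliverable schedules with size polynomial in the input and the number of bits of accuracy. Unconditionally, an optimal dispatch of $3n+1$ units can require $3^n$ subperiods.

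**Keywords** Unit commitment (UC) · Energy delivery · Continuous-time dispatch · Mixed-integer programming (MIP) · Ramping · #P-hardness

## 1 Introduction

The unit commitment (UC) problem schedules energy by periods, whereas generating units must balance power at every instant. Energy-based formulations can therefore return schedules that no unit can follow [8]. The power-based formulation of Morales-España, Gentile and Ramos [13] removes this defect by scheduling power at the ends of each period and interpolating linearly. It is compact, and its basic single-unit constraints, which exclude ramping, form a convex hull.

Linear interpolation, however, discards schedules that can be delivered. Consider two units that serve a constant demand of 50 MW for one hour. Unit 1 has a range of 20 MW and a ramp limit of 200 MW/h, and it starts and ends at 0 MW. Unit 2 has a range of 100 MW and a ramp limit of 80 MW/h, and it starts and ends at 50 MW. The power-based formulation admits only the energies $(0,50)$ MWh. Yet the units can deliver $(15,35)$, by shifting 20 MW during the first quarter of an hour and shifting it back during the last.

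Testing each unit separately errs in the other direction. It accepts $(18,32)$, which the two units cannot deliver together. The question is thus whether a compact formulation can admit all the jointly deliverable schedules and no others.

Guan, Gao and Svoboda [8] characterize deliverability for one unit, and Wu et al. [20] include realizable energy delivery in a security-constrained UC. Other models use splines [14], time grids adapted to the data [15], or iterative parametric programming [21]. Polyhedral studies of ramping, such as [5, 10], concern one unit in discrete time.

Continuous-time dispatch is also a separated continuous linear program. Such programs are known to have optimal solutions with finitely many breakpoints under suitable assumptions [2, 16]. They can be treated by nonconvex quadratic programs with variable time points [12] or by a simplex method [19]. Fleischer and Sethuraman [6] give approximation schemes for fluid networks and observe that solutions of polynomial size were not known to exist. To our knowledge, this literature does not settle the complexity of dispatch on a single bus.

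This paper obtains the following results, for linear costs and a demand that is linear within each period.

1. The minimum dispatch cost is the value of an explicit convex quadratic program (Theorem 1). For units with prescribed startup and shutdown trajectories, it gives an exact UC formulation with no new binary variables. On a single bus with integer data, its size is pseudo-polynomial (Corollary 1).
2. The jointly deliverable schedules have an exact second-order cone description, of size $2^{O(N^2)}$ for $N$ units on one bus (Theorem 2).
3. On one bus, an optimal trajectory never needs more than $N3^{N-1}$ linear pieces per period. For $N=3n+1$ it may need $3^n$ (Lemma 1 and Theorem 3).
4. With one bus, one period and constant demand, computing the minimum cost and testing deliverability are #P-hard under Turing reductions (Theorem 4). Hence compact mixed-integer linear formulations of high accuracy do not exist, unless the polynomial hierarchy collapses (Corollary 2).

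The last result is the main one. The ordinary UC problem, with all its binary variables, lies in NP. Exact energy delivery is a convex problem, and yet it is as hard as counting. The hard instances use units and costs of exponentially different magnitudes, so they do not preclude good approximations for real systems.

Two ideas in the proofs come from earlier work. The extreme-point step in Lemma 1 follows the classical theory in [2, 16]. Perturbing a recursive exponential example by subset-sum weights is an idea used by Disser and Skutella [4] for network flows.

Section 2 fixes the notation, and Sect. 3 presents the formulations. Their exactness is proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 concludes.

## 2 Nomenclature

A period is the interval $[0,1]$. Outputs are measured above the minimum output. We write $x^+=\max(x,0)$, and $\|\cdot\|$ is the maximum norm.

### 2.1 Indexes

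- $g,h$: Units, running from 1 to $N$.
- $\tau$: Time within the period.

### 2.2 Parameters

- $C_g$: Linear variable cost.
- $P_g$: Operating range, that is, maximum minus minimum output.
- $RU_g,RD_g$: Ramp-up and ramp-down limits, written $R_g$ when equal.
- $D(\tau)$: Net demand, an affine function with slope $D'$.
- $A,F,F'$: Data of the capacity, balance and transmission constraints.

### 2.3 Continuous decision variables

- $p_g(\tau)$: Power output at time $\tau$.
- $a_g,b_g$: Power output at the start and at the end of the period.
- $e_g$: Energy produced during the period.
- $t_i$: Movable time point.

## 3 Modeling the system's operation

### 3.1 Basic operating constraints

A *feasible trajectory* is a Lipschitz function $p:[0,1]\to\mathbb R^N$ such that

$$p(0)=a,\qquad p(1)=b, \tag{1}$$

$$-RD\le p'(\tau)\le RU\quad\text{for almost all }\tau, \tag{2}$$

$$Ap(\tau)\le F+\tau F'\quad\text{for all }\tau. \tag{3}$$

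Constraint (3) contains the capacity limits, the power balance (as two opposite rows) and any linear transmission limits. On a *single bus* it reads

$$0\le p_g(\tau)\le P_g\quad\forall g,\qquad \sum_g p_g(\tau)=D(\tau). \tag{4}$$

The set of *deliverable energy schedules* and the minimum dispatch cost are

$$E(a,b)=\Big\{\int_0^1p(\tau)\,d\tau : p\text{ feasible}\Big\},\qquad V(a,b;C)=\min_{e\in E(a,b)}C^\top e .$$

We write $E$ and $V(C)$ when $a,b$ are understood. The feasible trajectories form a convex set, which is compact by the Arzelà–Ascoli theorem. Hence $E$ is convex and compact.

Replacing a feasible trajectory by its chord on a subinterval preserves feasibility. Thus $E$, when nonempty, contains $(a+b)/2$. This is the one point that the power-based formulation retains.

**Definition 1** For each set $I$ of rows of (3) that includes the balance rows, let

$$U_I=\{r\in\mathbb R^N: -RD\le r\le RU,\ A_Ir=F'_I\}.$$

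The set $\mathcal R$ of *basic ramp vectors* consists of the vertices of all the polytopes $U_I$. Let $M=|\mathcal R|$.

On a single bus, the entries of a basic ramp vector add up to $D'$, and all but at most one belong to $\{RU_g,0,-RD_g\}$. Therefore

$$M\le N3^{N-1}. \tag{5}$$

### 3.2 Minimum dispatch cost

Choose numbers $\lambda_1<\dots<\lambda_m$ that include $C^\top r$ for every $r\in\mathcal R$. Let $p^i\in\mathbb R^N$ denote the power at time $t_i$, and consider

$$\min\ C^\top a+\frac{\lambda_1}{2}+\frac12\sum_{i=1}^{m-1}(\lambda_{i+1}-\lambda_i)(1-t_i)^2 \tag{6}$$

subject to

$$0=t_0\le t_1\le\dots\le t_m=1,\qquad p^0=a,\qquad p^m=b, \tag{7}$$

$$Ap^i\le F+t_iF',\qquad i=0,\dots,m, \tag{8}$$

$$-RD\,(t_i-t_{i-1})\le p^i-p^{i-1}\le RU\,(t_i-t_{i-1}),\qquad i=1,\dots,m, \tag{9}$$

$$C^\top(p^i-p^{i-1})=\lambda_i(t_i-t_{i-1}),\qquad i=1,\dots,m. \tag{10}$$

Constraints (7)–(9) are the power-based constraints on a movable grid, where the energy cost would normally be bilinear. Equation (10) fixes the slope of the cost rate in each subperiod, which turns the cost into the convex function (6).

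In the example of Sect. 1 with $C=(0,1)$, the slopes are $-80,0,80$. The optimum is at $t_1=1/4$, $t_2=3/4$ and has value 35.

### 3.3 Deliverable energy schedules

An ordering $\pi=(r^1,\dots,r^M)$ of $\mathcal R$ is *realizable* if $C^\top r^1<\dots<C^\top r^M$ for some $C$. For such an ordering, let $E_\pi$ be the set of vectors $e$ for which (7)–(8), with $m=M$, can be satisfied together with

$$p^i-p^{i-1}=(t_i-t_{i-1})\,r^i,\qquad i=1,\dots,M, \tag{11}$$

$$e=a+\frac{r^1}{2}+\frac12\sum_{i=1}^{M-1}(r^{i+1}-r^i)\,s_i,\qquad s_i\ge(1-t_i)^2. \tag{12}$$

These are linear and second-order cone constraints, jointly in $a,b,e$ and the auxiliary variables.

### 3.4 Commitment decisions

Consider several periods, with commitments decided per period and with the final power of each period equal to the initial power of the next. We say that the commitment *enters through the right-hand side* if, in every period, $F$ and $F'$ are affine functions of the binary variables and all other data are fixed.

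This is the case for the slow-start units of [13], without reserves. Their output above the minimum lies between 0 and $P_g$ times the commitment variable. Their minimum outputs and their prescribed startup and shutdown trajectories are subtracted from the demand. The binary variables may have linear costs and any linear constraints, such as minimum up and down times.

## 4 Exactness proofs

For a realizable ordering $\pi$, define the cone

$$\mathcal C_\pi=\{C: C^\top r^1\le\dots\le C^\top r^M\}.$$

It is the closure of the set where all these inequalities are strict, and the cones $\mathcal C_\pi$ cover $\mathbb R^N$. A trajectory *follows* $\pi$ if it has slope $r^i$ on $[t_{i-1},t_i]$ for some $0=t_0\le\dots\le t_M=1$.

**Lemma 1** *Let $E\ne\emptyset$, let $\pi$ be realizable and let $C\in\mathcal C_\pi$. Then some optimal trajectory follows $\pi$. In particular, it has at most $M$ linear pieces.*

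*Proof* The feasible trajectories that follow $\pi$ form a compact set, and $V$ is continuous in $C$. It therefore suffices to treat the case $C^\top r^1<\dots<C^\top r^M$. By the Krein–Milman theorem, some optimal trajectory $p$ is an extreme point of the feasible set.

We first show that $p'(\tau)\in\mathcal R$ almost everywhere. Let $I(\tau)$ be the set of tight rows of (3). At an interior point of differentiability, the slack of a tight row has zero derivative. Hence $p'(\tau)\in U_{I(\tau)}$.

If $p'(\tau)$ is not a vertex of this polytope, there is $z\neq0$ with $A_{I(\tau)}z=0$ such that $p'(\tau)\pm z$ satisfy the ramp limits. The vector $z$ can be taken from a countable set: fix one direction for each pattern of tight rows and tight ramp limits, and divide it by positive integers.

Suppose that this happens on a set of positive measure. Then the same $I$ and $z$ occur on a set $G\subset(0,1)$ of positive measure. Choose a closed interval $J$ around a density point of $G$ lying in $G$, so short that all rows outside $I$ are slack throughout $J$. Split $G\cap J$ into two sets of equal measure. Let $\psi$ be $1$ on the first, $-1$ on the second and $0$ elsewhere.

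The function $\Psi(\tau)=\int_0^\tau\psi$ is not identically zero, and it vanishes outside $J$. For small $\theta>0$, both trajectories $p\pm\theta\Psi z$ are feasible. This contradicts extremality.

Next, the cost rate $C^\top p$ is convex. Otherwise it would lie strictly above its chord throughout the interior of some interval. Replacing $p$ by its chord on that interval would lower the cost.

Thus $C^\top p'$ is nondecreasing. Since $C^\top r$ determines $r\in\mathcal R$, the trajectory follows $\pi$. ∎

**Theorem 1** *The convex quadratic program (6)–(10) is feasible exactly when $E\neq\emptyset$, and its optimal value is then $V(C)$.*

*Proof* The linear interpolation of a solution of (7)–(10) is a feasible trajectory. By (10), its cost rate is

$$C^\top a+\lambda_1\tau+\sum_{i=1}^{m-1}(\lambda_{i+1}-\lambda_i)(\tau-t_i)^+,$$

whose integral is (6).

Conversely, take the optimal trajectory of Lemma 1. Its cost rate has the slopes $\lambda_1,\dots,\lambda_m$ on consecutive intervals, some of which may have length zero. Its values at the ends of these intervals satisfy (7)–(10), and (6) equals its cost. ∎

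**Corollary 1** *Suppose that the commitment enters through the right-hand side. Then the UC problem with continuous-time dispatch and linear costs has an exact convex mixed-integer quadratic formulation with no additional binary variables.*

*Suppose also that there is a single bus, and that $C$, $RU$, $RD$ and all possible slopes of the net demand are integers. Let*

$$\Gamma=\sum_g|C_g|\max(RU_g,RD_g).$$

*Then the formulation has size polynomial in the input length and $\Gamma$. For a fixed commitment, it can be solved exactly in time polynomial in these two quantities.*

*Proof* Use (6)–(10) in each period, with a list of slopes $\lambda_i$ that serves all of the finitely many commitments. Each product of $t_i\in[0,1]$ and a binary variable in (8) is represented exactly by four linear inequalities. Theorem 1 applies to every commitment and every choice of boundary powers.

Under the further assumptions, all basic ramp vectors are integral. The integers in $[-\Gamma,\Gamma]$ are then a valid list. Finally, convex quadratic programs are solvable exactly in polynomial time [11]. ∎

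**Theorem 2** *The set $E$ is the intersection of the sets $E_\pi$ over all realizable orderings $\pi$. On a single bus, this description has $2^{O(N^2)}$ variables and constraints.*

*Proof* Let $Z_\pi$ be the compact set of energies of feasible trajectories that follow $\pi$. Equality in (12) gives exactly these energies, so

$$E_\pi=Z_\pi+\operatorname{cone}\{r^{i+1}-r^i:1\le i<M\}.$$

Hence $E_\pi$ is closed. It is convex by its definition, and it is empty if $E$ is empty.

Let $E\ne\emptyset$. By Lemma 1, the infimum of $C^\top e$ over $E_\pi$ is $V(C)$ when $C\in\mathcal C_\pi$, and it is $-\infty$ otherwise. Thus every linear inequality valid for $E_\pi$ is valid for $E$, which gives $E\subseteq E_\pi$.

Conversely, a point $e$ in every $E_\pi$ satisfies $C^\top e\ge V(C)$ for all $C$, because the cones $\mathcal C_\pi$ cover $\mathbb R^N$. Hence $e\in E$.

The realizable orderings correspond to the cells of an arrangement of $\binom M2$ hyperplanes in $\mathbb R^N$. There are at most $M^{2N}$ of them, and (5) gives the size bound. ∎

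## 5 Lower bound proofs

Throughout this section there is a single bus and $RU_g=RD_g=R_g$. We first show that widely separated costs make the units act greedily, one after another. We then build a group of three units that triples the number of oscillations in the residual demand. Finally, we encode a counting problem in the slopes of these oscillations.

### 5.1 Greedy trajectories

Declare each unit $g<N$ either *cheap* ($\sigma_g=1$) or *expensive* ($\sigma_g=-1$). Let $Q_g=\sum_{h>g}P_h$. For a continuous function $y$, define

$$\Phi_g[y](\tau)=\begin{cases}\displaystyle\min_{\theta\in[0,1]}\big\{\min(y(\theta),P_g)+R_g|\tau-\theta|\big\}&\text{if $g$ is cheap},\\[2mm] \displaystyle\max_{\theta\in[0,1]}\big\{(y(\theta)-Q_g)^+-R_g|\tau-\theta|\big\}&\text{if $g$ is expensive}.\end{cases} \tag{13}$$

The first expression is the largest $R_g$-Lipschitz function below $\min(y,P_g)$. The second is the smallest one above $(y-Q_g)^+$.

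The *residual demand* of unit $g$ is $y_g=D-\sum_{h<g}p_h$. Every feasible trajectory satisfies $(y_g-Q_g)^+\le p_g\le\min(y_g,P_g)$. From this and (13),

$$\sigma_g\big(\Phi_g[y_g]-p_g\big)\ge0,\qquad \|\Phi_g[y]-\Phi_g[\tilde y]\|\le\|y-\tilde y\|. \tag{14}$$

**Definition 2** A feasible trajectory $p^*$, with residual demands $y_g^*$, is *greedy* if $p_g^*=\Phi_g[y^*_g]$ for all $g<N$. A cost vector is *$\varepsilon$-separated* if $\sigma_gC_g<0$ and $|C_{g+1}|\le\varepsilon|C_g|$ for all $g<N$.

Negative costs are only a convenience. Adding the same constant to all costs leaves the optimal trajectories unchanged.

The next estimate is linear in $\varepsilon$, which is what keeps the costs in our reduction to polynomially many bits.

**Lemma 2** *Let $p^*$ be greedy, and let $p$ be optimal for an $\varepsilon$-separated cost vector, where $\varepsilon\le1/2$. Suppose that both are linear on each interval of a grid $0=t_0<\dots<t_K=1$. Then, with $R=\max_gR_g$,*

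$$\|p_g-p_g^*\|\le4R\,(2K+1)^N\varepsilon\qquad\forall g.$$

*Proof* Put $d=p^*-p$ and $d_{gi}=d_g(t_i)$. Form a directed graph with nodes $(g,i)$ and bus nodes $i$, for $i=1,\dots,K$. It has two kinds of arcs:

- the *level arc* from $(g,i)$ to $(g,i+1)$, for $i<K$, carries $d_{gi}$;
- the *ramp arc* from $i$ to $(g,i)$ carries $d_{gi}-d_{g,i-1}$.

Since $d_{g0}=d_{gK}=0$ and $\sum_gd_{gi}=0$, these values form a circulation. By flow decomposition [1], it is a sum $\sum_z\mu_zz$ of signed incidence vectors of cycles, with weights $\mu_z>0$. Each $z$ has the sign of the circulation on every arc that it uses. In particular, the cycles through an arc have total weight equal to the absolute flow on that arc.

Write $z_{gi}\in\{0,\pm1\}$ for the value of $z$ on a level arc, with $z_{g0}=z_{gK}=0$. Flow conservation shows that its values on the ramp arcs are $z_{gi}-z_{g,i-1}$, and that $\sum_gz_{gi}=0$.

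Add $\mu_zz_{gi}$ to $p_g(t_i)$ and interpolate linearly. The new trajectory meets the demand, and its values and increments lie between those of $p$ and $p^*$. It is therefore feasible, and optimality of $p$ gives

$$\sum_gC_g\sum_{i=1}^{K-1}\omega_iz_{gi}\ge0,\qquad\text{where }\ \omega_i=\frac{t_{i+1}-t_{i-1}}2,\quad\sum_i\omega_i\le1. \tag{15}$$

Fix $g<N$ and let $\Theta_g=\sum_{h<g}\|d_h\|$. Call $z$ *good* if $z_{hi}=0$ for all $h<g$ and all $i$, and $\sigma_gz_{gi}\ge0$ for all $i$. The cycles that violate the first condition have total weight at most $K\Theta_g$. By (14) we have $\sigma_gd_g\ge-\Theta_g$, so the same bound holds for those that violate the second.

For a good cycle, (15) and $\sum_{h>g}|C_h|\le2\varepsilon|C_g|$ give

$$\sum_i\omega_i|z_{gi}|\le2\varepsilon.$$

Fix $i$, and take a good cycle with $z_{gi}\ne0$. Let $j\le i$ be the smallest index such that $z_{gj},\dots,z_{gi}$ are all nonzero. The cycle uses the ramp arc into $(g,j)$, and

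$$t_i-t_{j-1}\le2(\omega_j+\dots+\omega_i)\le4\varepsilon.$$

So every such cycle uses a ramp arc of unit $g$ whose interval lies in $[t_i-4\varepsilon,t_i]$. As $d_g$ is $2R$-Lipschitz, these arcs carry a total absolute flow of at most $8R\varepsilon$.

Adding the weights of the good cycles and of the others yields

$$\|d_g\|\le2K\Theta_g+8R\varepsilon.$$

Thus $\Theta_1=0$ and $\Theta_{g+1}\le(2K+1)\Theta_g+8R\varepsilon$, so $\Theta_N\le4R(2K+1)^N\varepsilon$. Finally, the balance equation gives $\|d_N\|\le\Theta_N$. ∎

**Lemma 3** *Let $N\ge2$, and let $p^*$ be a greedy trajectory with at most $3^N$ linear pieces and energy $e^*$. Given $\eta>0$, choose $0<\varepsilon\le1/2$ with*

$$4R\,(2N3^N+1)^N\varepsilon\le\eta.$$

*Put $\sigma_N=1$ and $C_g=-\sigma_g(\varepsilon/2)^g$. Let $C^{(g)}$ be $C$ with its $g$th entry doubled. Then*

$$\left|\frac{V(C^{(g)})-V(C)}{C_g}-e_g^*\right|\le\eta\qquad\forall g.$$

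*Proof* Both $C$ and $C^{(g)}$ are $\varepsilon$-separated. By Lemma 1 and (5), they have optimal trajectories with at most $N3^{N-1}$ pieces. Let $e$ and $\tilde e$ be their respective energies.

Each of these trajectories shares with $p^*$ a grid of at most $N3^N$ intervals. By Lemma 2, both $e_g$ and $\tilde e_g$ are within $\eta$ of $e_g^*$. Optimality gives

$$C_g\tilde e_g\le V(C^{(g)})-V(C)\le C_ge_g,$$

so the quotient lies between $e_g$ and $\tilde e_g$. ∎

### 5.2 Tripling the oscillations

A *wave of height $H$* is a continuous function on $[0,1]$ made of finitely many plateaus and edges. On a plateau it equals $0$ or $H$. On an *edge* it moves linearly from one of these values to the other. The *steepness* of an edge is the absolute value of its slope.

**Definition 3** Let $H,S>0$ and $|w|\le S/100$. A *splitter* with parameters $(H,S,w)$ is a group of three consecutive units with the following data, such that all later units have total range $H$.

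| Unit | Type | Range | Ramp limit |
|---|---|---|---|
| first | expensive | $16H$ | $2S-w$ |
| second | cheap | $10H$ | $2S+w$ |
| third | expensive | $3H$ | $2S$ |

**Lemma 4** *Let the residual demand $y$ entering a splitter be a wave of height $30H$, with every steepness within $S/100$ of $3S$. Apply (13) to the three units in turn. Then:*

1. *The three outputs respect the ranges and ramp limits. They are zero where $y=0$ and at their maximum where $y=30H$.*
2. *The remaining demand is a wave of height $H$. Each edge of $y$ with steepness $3S+x$ is replaced by three edges with steepness*

$$S+x-w,\qquad S-x,\qquad S+x+w. \tag{16}$$

3. *At most six new breakpoints appear in each edge of $y$.*

*Proof* Rescale power and time so that $H=S=1$. On a plateau, set the three outputs to zero or to their maximum, as in statement 1. A falling edge is the mirror image of a rising edge, so consider

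$$y(t)=st,\qquad 0\le t\le L=30/s,\qquad s=3+x.$$

Put $\alpha=2-w$, $\beta=2+w$ and

$$t_1=\frac{30}{s}-\frac{16}{\alpha},\qquad t_2=\frac{\alpha t_1}{1-x}.$$

Since $|x|,|w|\le0.01$, we have

$$1.9<t_1<2.1,\qquad t_1<t_2<L,\qquad \beta t_2\le\frac{4\cdot2.1}{0.99}<10.$$

*First unit.* Set $q_1(t)=\alpha(t-t_1)^+$. Then $q_1(L)=16$, and $q_1\ge(y-14)^+$ because $\alpha<s$.

The residual $\tilde y=y-q_1$ is concave and increases from 0 to 14. Its slope is $s$ before $t_1$ and $s-\alpha=1+x+w$ afterwards. It lies above the line $\beta t$ until $t_2$, where the two meet. It reaches 10 at some time $t_3\in(t_2,L)$.

*Second unit.* Set $q_2=\beta t$ on $[0,t_2]$, $q_2=\tilde y$ on $[t_2,t_3]$ and $q_2=10$ on $[t_3,L]$. This function is $\beta$-Lipschitz and lies below $\min(\tilde y,10)$. The residual $\hat y=\tilde y-q_2$ starts at zero and behaves as follows.

| Interval | Slope of $\hat y$ | Final value |
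|---|---|---|
| $[0,t_1]$ | $1+x-w$ | between $1.8$ and $2.2$ |
| $[t_1,t_2]$ | $-(1-x)$ | $0$ |
| $[t_2,t_3]$ | $0$ | $0$ |
| $[t_3,L]$ | $1+x+w$ | $4$ |

*Third unit.* Set $q_3=(\hat y-1)^+$. This function lies in $[0,3]$ and is 2-Lipschitz. The final residual $\min(\hat y,1)$ has the three edges (16). The new breakpoints are $t_1,t_2,t_3$ and the three instants at which $\hat y=1$.

These pieces join continuously across all edges and plateaus. Each output is therefore a Lipschitz minorant or majorant, as appropriate, on the whole period.

To see that it is the extreme one, it suffices to exhibit for each instant a point $\theta$ at which the expression in braces in (13) equals the output. For $q_1$ on $[t_1,L]$, take $\theta=L$. For $q_2$ on $[0,t_2]$, take $\theta=0$. In all other cases, take the instant itself. ∎

**Theorem 3** *For every $n\ge1$ there is a single-bus instance with $3n+1$ units, one period, linear demand and linear costs in which every piecewise linear optimal trajectory has at least $3^n$ pieces. Hence the power-based formulation is strictly suboptimal on every grid with fewer than $3^n$ subperiods.*

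*Proof* Take splitters $i=1,\dots,n$ with parameters $(30^{n-i},\,3^{n-i}10^n,\,0)$. Add a last unit with range 1 and ramp limit $10^n$. Let $D(\tau)=30^n\tau$, $a=0$ and $b=P$.

By Lemma 4, there is a greedy trajectory $p^*$ with at most $3^{n+1}$ pieces. Its last component is a wave of height 1 with $3^n$ edges. Choose $\varepsilon$-separated costs, with $\varepsilon$ so small that the bound of Lemma 2 for $K=3^{n+2}$ is below $1/2$.

Suppose that an optimal trajectory $p$ has fewer than $3^n$ pieces. Then $\|p_N-p_N^*\|<1/2$, so $p_N-1/2$ changes sign at least $3^n$ times. This requires at least $3^n$ pieces, a contradiction. ∎

### 5.3 Counting by dispatch

Computing the permanent of a 0/1 matrix is #P-hard [18]. We first write the permanent as a number of signed sums, with weights that depend only on the order of the matrix.

**Lemma 5** *Let $k\ge2$ and $n=2k^2$. In time polynomial in $k$, one can construct positive integers $w_1,\dots,w_n$ with the following property. For every $k\times k$ 0/1 matrix $B$, one can compute in polynomial time an integer $W\in[0,\sum_iw_i]$ such that*

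$$\operatorname{per}B=\#\Big\{\xi\in\{-1,0,1\}^n:\ \sum_i\xi_iw_i=W\Big\}.$$

*Proof* Let $X_{uv}$, $Y_u$ and $Z_v$, for $1\le u,v\le k$, be the first $k^2+2k$ powers of $4k$. For each cell $(u,v)$ take the two weights $X_{uv}+Y_u+Z_v$ and $X_{uv}$. Denote their coefficients by $\xi_{uv}$ and $\xi'_{uv}$. Set

$$W=\sum_{u,v}(2-B_{uv})X_{uv}+(k-1)\sum_u(Y_u+Z_u).$$

In $\sum_i\xi_iw_i-W$, each power has a coefficient of absolute value less than $4k$. So this difference vanishes exactly when all the coefficients do:

$$\xi_{uv}+\xi'_{uv}=2-B_{uv},\qquad\sum_v\xi_{uv}=k-1,\qquad\sum_u\xi_{uv}=k-1.$$

The first equation determines $\xi'_{uv}$. It forces $\xi_{uv}\in\{0,1\}$, and it permits $\xi_{uv}=0$ exactly when $B_{uv}=1$. The other two equations require exactly one zero in each row and each column. The solutions thus correspond to the permutations counted by $\operatorname{per}B$. ∎

**Theorem 4** *There are single-bus, single-period systems $\Sigma_2,\Sigma_3,\dots$ with constant demand and $RU=RD$, where $\Sigma_k$ is constructible in time polynomial in $k$, with the following property. The permanent of any $k\times k$ 0/1 matrix can be computed in polynomial time from either of the following:*

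1. *nine values $V(a,b;C)$ of $\Sigma_k$, each known to within $2^{-\ell(k)}$, where $\ell$ is a fixed polynomial;*
2. *polynomially many tests of the form $e\in E(a,b)$ for $\Sigma_k$.*

*Hence, for rational data written in binary, computing the minimum dispatch cost and testing deliverability are #P-hard under polynomial-time Turing reductions.*

*Proof* **The core units.** Take $n$ and the weights from Lemma 5. Put

$$\Omega=\sum_iw_i,\qquad S=10^{n+2}(2\Omega+1),\qquad S_i=3^{n-i}S,\qquad H_i=2\cdot30^{n-i}\quad(0\le i\le n).$$

The *core* consists of the following $N=3n+3$ units, in this order:

- an expensive unit with range $2S_0$ and ramp limit $2S_0$;
- splitters $i=1,\dots,n$ with parameters $(H_i,S_i,w_i)$;
- a cheap unit with range 1 and ramp limit $S$;
- a last unit with range 1 and ramp limit $2S$.

The units after splitter $i$ have total range $H_i$, as Definition 3 requires. Given $B$ and $\delta\in\{-1,0,1\}$, let

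$$s_0=S_0-W+\delta,$$

and note that $H_0+1\le s_0\le S_0+1$. The core will serve the demand $s_0\tau$. All its units start at zero. The first ends at $s_0-H_0$, and the others end at their maximum.

**Constant demand.** Let $\nu$ be the least integer with $2^\nu\ge S_0$. Add auxiliary units with zero cost and ramp limits $\rho=\frac12,\frac12,1,2,4,\dots,2^\nu$. Each has range $2\rho$ and starts at $\rho$. Let the system demand be the constant $\sum\rho$. This defines $\Sigma_k$, which does not depend on $B$.

Prescribing the final output $0$ or $2\rho$ forces an auxiliary unit to ramp at its limit for the whole period. The signed sums of the $\rho$ include every integer of absolute value at most $2^{\nu+1}$, and suitable signs are read off a binary expansion. We can therefore choose the final outputs so that the core must serve exactly $s_0\tau$. From now on we consider only the core.

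**The greedy trajectory.** The first unit produces $(s_0\tau-H_0)^+$. It leaves a wave of height $H_0$ with one edge of steepness $s_0$.

By induction using (16), the edges after splitter $i$ are indexed by $\xi\in\{-1,0,1\}^i$ and have steepness

$$S_i+\zeta(\xi)\Big(\delta-W+\sum_{j\le i}\xi_jw_j\Big),\qquad\zeta(\xi)=(-1)^{\#\{j\,:\,\xi_j=0\}}. \tag{17}$$

Indeed, (16) sends a deviation $\zeta X$ to the three deviations $\zeta(X+w_i)$, $\zeta(X-w_i)$ and $-\zeta X$. Every deviation has absolute value at most $2\Omega+1\le S/100$, so Lemma 4 applies at each step.

The last two units receive a wave of height 2. On a rising edge $y=st$, $0\le t\le2/s$, the cheap unit produces $\min(\bar st,1)$, where $\bar s=\min(s,S)$. It reaches 1 before the edge ends. The remainder increases from 0 to 1 with slope at most $s\le2S$, so the last unit can produce it. Falling edges are symmetric.

We have obtained a greedy trajectory $p^*$. By statement 3 of Lemma 4, it has at most $4\cdot3^n\le3^N$ pieces.

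**Extracting the permanent.** The last two units have equal output on every plateau. On an edge of steepness $s$, the cheap unit produces the energy $2/s-1/(2\bar s)$ out of a total of $2/s$. The difference between their energies on that edge is therefore

$$f(s)=\frac2s-\frac1{\bar s}=\frac1s-\Big(\frac1S-\frac1s\Big)^+.$$

Let $s_\xi=S+\zeta(\xi)\big(\sum_i\xi_iw_i-W\big)$. By (17),

$$\Delta(\delta):=e^*_{N-1}-e^*_N=\sum_{\xi\in\{-1,0,1\}^n}f\big(s_\xi+\zeta(\xi)\delta\big).$$

The function $f$ has a kink at $S$. On either side of it, within distance $S/100$, we have $|f''|\le5/S^3$. Consider the second difference $f(s_\xi+1)-2f(s_\xi)+f(s_\xi-1)$, and recall that $s_\xi$ is an integer.

- If $s_\xi\ne S$, it has absolute value at most $5/S^3$.
- If $s_\xi=S$, it equals $\frac{2}{S(S^2-1)}-\frac1{S(S+1)}$, which is within $5/S^3$ of $-1/S^2$.

Summing over $\xi$ and using Lemma 5 gives

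$$\Big|S^2\big(2\Delta(0)-\Delta(1)-\Delta(-1)\big)-\operatorname{per}B\Big|\le\frac{5\cdot3^n}{S}<\frac14. \tag{18}$$

**Proof of statement 1.** Apply Lemma 3 to the core with $\eta=1/(64S^2)$, taking for $\varepsilon$ the largest admissible power of $1/2$. Since $\log(1/\varepsilon)=O(N^2+\log S)$, all costs have polynomially many bits.

For each $\delta$, suppose that $V(C)$, $V(C^{(N-1)})$ and $V(C^{(N)})$ are known to within $\frac\eta2(\varepsilon/2)^N$. They give $e^*_{N-1}$ and $e^*_N$ to within $2\eta$. This adds an error of at most $16S^2\eta=1/4$ in (18). Rounding therefore recovers $\operatorname{per}B$ from these nine values.

**Proof of statement 2.** We use the following result [7, Sect. 4.3]. Given a membership oracle for a convex body, together with a ball inside it and a ball containing it, the minimum of a rational linear function can be computed to $\ell$ bits in time polynomial in $\ell$ and the length of the data.

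Every core unit has $a_g=0$ and $1\le b_g\le R_g-1$. Whenever $\|\theta\|\le1$ and $\sum_g\theta_g=0$, the trajectory

$$p(\tau)=b\tau+\theta\min(\tau,1-\tau)$$

is therefore feasible. Its energy is $b/2+\theta/4$.

Delete the last energy coordinate, which is determined by the balance. The resulting image of $E$ contains a ball of radius $1/(4N)$ around the image of $b/2$. It is also bounded by the ranges. Deliverability tests thus yield the nine values of statement 1 in polynomial time. ∎

### 5.4 Consequences for MIP formulations

A *$\gamma$-accurate formulation* of a system is a rational mixed-integer linear system in $(a,b,e)$ and auxiliary variables with the following property. For every $(a,b)$, the set of energies that it admits is within Hausdorff distance $\gamma$ of $E(a,b)$, in the maximum norm.

Sampling a feasible trajectory shows that the power-based formulation with $K$ equal subperiods is $O(R/K)$-accurate. Size polynomial in $R/\gamma$ is therefore attainable. The next result concerns size polynomial in the number of bits.

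**Corollary 2** *Unless the polynomial hierarchy collapses, both of the following hold.*

1. *The systems $\Sigma_k$ do not have $2^{-\ell}$-accurate formulations of encoding length polynomial in $k$ and $\ell$, even if unlimited time is allowed to construct them.*
2. *No polynomial-time algorithm converts every single-bus, single-period instance into a mixed-integer program with linear constraints, a linear or quadratic objective, and optimal value $V(a,b;C)$.*

*Proof* Mixed-integer linear and quadratic programming are in NP [3]. Binary search with an NP oracle thus finds a bounded optimal value to polynomially many bits.

Suppose that the formulations in statement 1 exist, and use them as advice. Theorem 4 then computes the permanent in polynomial time with an NP oracle and polynomial advice. Toda's theorem $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ [17] gives $\mathrm{NP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. By the Karp–Lipton theorem [9], applied relative to an NP oracle, the hierarchy collapses to its third level.

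The algorithm in statement 2 would give the same computation without advice. Then $\mathrm{PH}\subseteq\mathrm P^{\mathrm{NP}}$. ∎

## 6 Conclusion

For linear costs and a demand that is linear within each period, joint energy delivery can be modeled exactly with finitely many convex constraints. The dispatch cost is the value of a convex quadratic program on a movable grid, and the deliverable schedules are second-order cone representable.

Exactness can nevertheless require exponentially many time points, and it is #P-hard even on a single bus during a single period. Unless the polynomial hierarchy collapses, no choice of auxiliary continuous or integer variables yields a linear formulation that is both compact and accurate to arbitrarily many bits. In this sense, some loss of accuracy, such as the restriction to linear trajectories in the power-based UC, is unavoidable in a compact model.

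The hard instances contain units that cross their whole range in an exponentially small fraction of the period. Whether the single-bus problem is solvable in polynomial time when every unit needs at least a fixed fraction of the period remains open. The formulations of Sect. 3 have not been tested computationally.
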